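# Exact Almost Sure Rates and Time-Uniform Inference for Stochastic Sequential Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sample paths of the stochastic sequential quadratic programming (StoSQP) method of Na and Mahoney. Each iteration uses one sample, a fixed number of sketch-and-project steps, and a random stepsize close to $\beta_t=b(t+1)^{-a}$. Their main theorem bounds the primal-dual error $e_t$ by $O(\sqrt{\beta_t\log(1/\beta_t)})$ almost surely, and gives approximate confidence intervals at a single time. We replace the bound by a necessary and sufficient condition, and the intervals by ones that hold at all late times at once.

Let $\Xi^\star$ be the limiting covariance, $k$ the multiplicity of its largest eigenvalue, and $N$ the norm of the gradient noise at the solution. For every $a\in(0,1]$, if $N$ has a moment of order above $2\vee(1/a)$, we show on the event of convergence that: (i) up to lower-order terms, $e_t$ is a rescaled Ornstein–Uhlenbeck process plus an *independent* jump process; (ii) for every nondecreasing $u_t$, the bound $\|e_t\|\le u_t\sqrt{\beta_t\|\Xi^\star\|}$ holds eventually *if and only if* $\sum_t\{\beta_tu_t^ke^{-u_t^2/2}+P(N>u_t/\sqrt{\beta_t})\}<\infty$; (iii) explicit online intervals cover a linear functional of the solution simultaneously for all $t\ge T$, with probability tending to *exactly* $1-\alpha$ as $T\to\infty$. In particular, for $a<1$ the rate $\sqrt{\beta_t\log(1/\beta_t)}$ holds if and only if $\mathbb E[N^{2/a}/\log^{1/a}(2+N)]<\infty$. The intervals in (iii) remain exact when this condition fails.

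## 1 Introduction

This paper concerns the equality-constrained stochastic program
$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E[f(x;\xi)]\qquad\text{s.t.}\quad c(x)=0,\tag{1}$$
where $c:\mathbb R^d\to\mathbb R^m$ is known and $f$ is accessible only through samples of $\xi$. In statistical applications the primal-dual solution $z^\star=(x^\star,\lambda^\star)$ is a model parameter. One wants to estimate it from a data stream and to report how accurate the estimate is.

Stochastic sequential quadratic programming (StoSQP) solves (1) without projecting onto the feasible set (Berahas et al., 2021). Na and Mahoney (2022) developed its local theory for a version with adaptive stepsizes and inexact Newton solves, called AI-StoSQP. Their main result, Theorem 4.14, gives an almost sure rate, asymptotic normality with a Berry–Esseen bound, and a plug-in confidence interval. Later work has improved the limiting covariance and its estimation (see Section 1.3).

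Two questions about the whole path remain. First, the almost sure rate is only an upper bound, so one may ask which envelopes the error eventually respects. Second, an online method is monitored while it runs and is stopped according to what is observed. An interval designed for one prespecified time gives no guarantee under such use. We answer both questions without changing the algorithm.

### 1.1 Algorithm sketch

Given $z_t=(x_t,\lambda_t)$, AI-StoSQP takes three steps, which are detailed in Section 2.

- **Step 1:** It estimates the gradient of the Lagrangian from one new sample, and the KKT matrix from the average of past Hessian samples.
- **Step 2:** It applies $\tau$ sketch-and-project steps to the Newton system, with $\tau$ fixed.
- **Step 3:** It moves along the resulting direction with any stepsize in $[\beta_t,\beta_t+\chi_t]$.

### 1.2 Main results and contributions

Write $e_t=z_t-z^\star$, $\beta_t=b(t+1)^{-a}$ and $s_t=\sum_{i<t}\beta_i$. The following results hold on the event $\{z_t\to z^\star\}$.

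**(a) Strong approximation (Theorem 3.8).** The error is $\sqrt{\beta_t}Z(s_t)+J_t$ up to lower-order terms. Here $Z$ is a stationary Ornstein–Uhlenbeck process, and $J_t$ is an independent process driven by rare large gradients.

**(b) All almost sure rates (Theorem 4.2).** A nondecreasing sequence $u_t$ eventually dominates $\|e_t\|/\sqrt{\beta_t\|\Xi^\star\|}$ if and only if two explicit series converge, one for each process in (a).

**(c) Time-uniform inference (Theorem 4.5).** We construct a confidence sequence around the last iterate whose simultaneous coverage is asymptotically exact.

They improve Theorem 4.14 of Na and Mahoney (2022) in four ways.

1. The upper bound becomes a characterization. It gives the exact constant and the exact second-order term. For $a=1$ it replaces $\log t$ by $\log\log t$.
2. We identify the moment condition that is necessary and sufficient for the rate $\sqrt{\beta_t\log(1/\beta_t)}$, and the rates that hold without it. Three moments are not enough when $a<2/3$ (Remark 4.4).
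3. Their intervals hold at one time, need four gradient moments, and have a coverage error bound that does not vanish for fixed $\tau$. Ours hold at all late times and have vanishing coverage error. For the same stepsizes they need only $2+\epsilon$ moments.
4. The range $a\in(1/2,1]$ is widened to $(0,1]$, and for $a=1$ the lower bound on $b$ is at least halved. The condition number of the sketches is unrestricted, and convergence need not have probability one.

We treat polynomial stepsizes only, and we keep the conditions on $\chi_t$ and on the Hessian modification under which they prove normality. We do not sharpen their global convergence result or their Berry–Esseen bound.

### 1.3 Literature review

**Constrained optimization and sketched Newton methods.** The journal version of the work above is Na and Mahoney (2025); our numbering refers to the 2022 version. Du et al. (2025) obtained valid fixed-time intervals for averaged AI-StoSQP under $2+\epsilon$ moments by random scaling. Gao et al. (2025) attained the minimax covariance with inequality constraints, and Ye and Na (2026) treated derivative-free methods. Without constraints, Kuang et al. (2025) estimated the sketched covariance consistently. Wang, Du and Na (2026) and Du et al. (2026) analyzed accelerated sketching, and Wang, Ye and Na (2026) removed the variance inflation by gradient averaging. The inference in all of these papers is at a fixed time.

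**Unconstrained stochastic approximation.** The closest results to (b) are the laws of the iterated logarithm of Pelletier (1998), Koval and Schwabe (2003), and Mokkadem and Pelletier (2005). For standard recursions with enough moments, they give the leading constant in Corollary 4.3(a). Working on the event of convergence also follows Pelletier. For scalar recursions with $a=1$, Kersting (1977) approximated the iterates by sums of independent variables, to which classical integral tests apply. To our knowledge, a necessary and sufficient test for $a<1$ that covers both the Gaussian and the heavy-tailed regimes is new even for stochastic gradient descent (SGD).

The closest result to (c) is that of Xie et al. (2024), who built asymptotic confidence sequences in the sense of Waudby-Smith et al. (2024) for *averaged* iterates. Keslin and Wu (2026) gave strong approximations for SGD with a constant stepsize. The last iterate with decaying stepsizes has a particular difficulty. When the noise has fewer than about $2/a$ moments, jumps dominate its largest excursions, so no Gaussian process tracks it at all times.

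**Sums of independent variables.** Several ingredients have classical counterparts. Our first series has the form of the Kolmogorov–Erdős test (Erdős, 1942), and our second has the form of Feller's (1946) test. The moment condition (8) below is the one found by Lai (1974) for delayed sums. The calibration of our intervals is in the spirit of Darling and Erdős (1956).

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\vee$ and $\wedge$ for maximum and minimum, and $n=d+m$. In pathwise bounds, $O(\cdot)$ and $\lesssim$ hold almost surely with a finite random constant. In bounds on probabilities and expectations the constant is deterministic. The symbols $\kappa$ and $c_0$ denote positive deterministic constants that may be decreased from line to line.

**Structure of the paper.** Section 2 recalls the algorithm. Section 3 gives the strong approximation, and Section 4 derives the rates and the confidence sequence. Section 5 concludes. Proofs are in the appendices.

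## 2 The Adaptive Inexact StoSQP Framework

Let $\mathcal L(z;\xi)=f(x;\xi)+\lambda^Tc(x)$ and $\mathcal L(z)=\mathbb E[\mathcal L(z;\xi)]$. Let $G_t$ be the Jacobian of $c$ at $x_t$.

**Step 1: Estimate the derivatives.** Draw $\xi_t$ and set $g_t=\nabla\mathcal L(z_t;\xi_t)$. With $B_0=I$, let
$$B_t=\frac1t\sum_{i<t}\nabla_x^2\mathcal L(z_i;\xi_i)+\Delta_t,\qquad K_t=\begin{pmatrix}B_t&G_t^T\\G_t&0\end{pmatrix}.$$
The symmetric modification $\Delta_t$ is determined by the past, and $K_t$ is assumed invertible.

**Step 2: Sketch the Newton system.** Draw independent copies $S_{t,1},\dots,S_{t,\tau}$ of a random matrix $S$. Starting from zero, apply $\tau\ge1$ sketch-and-project steps (Gower and Richtárik, 2015) to $K_tv=-g_t$. With $\Pi(K,S)=KS(S^TK^2S)^\dagger S^TK$, the output is
$$v_t=-M_tK_t^{-1}g_t,\qquad M_t=I-\{I-\Pi(K_t,S_{t,\tau})\}\cdots\{I-\Pi(K_t,S_{t,1})\}.$$
Each $\Pi$ is an orthogonal projection, so $\|M_t\|\le2$.

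**Step 3: Update the iterate.** Choose any $\bar\alpha_t\in[\beta_t,\beta_t+\chi_t]$, possibly depending on $\xi_t$ and the sketches. Set $z_{t+1}=z_t+\bar\alpha_tv_t$.

Let $\mathcal F_t$ be generated by iterations $0,\dots,t$. The samples $\xi_t$ are copies of $\xi$. The sample and the sketches of iteration $t$ are independent of each other and of $\mathcal F_{t-1}$.

## 3 Strong Approximation

Fix a KKT point $z^\star$ and let $\mathcal C=\{z_t\to z^\star\}$. Assumption 3.11 of Na and Mahoney (2022) takes $P(\mathcal C)=1$. We do not require this.

### 3.1 Assumptions and preliminary results

Let $K^\star=\nabla^2\mathcal L(z^\star)$, $g_t^\star=\nabla\mathcal L(z^\star;\xi_t)$ and $N_t=\|g_t^\star\|$. We write $N$ for a generic copy of $N_t$. Let $M_t^\star$ be $M_t$ with $K_t$ replaced by $K^\star$, and put
$$v_t^\star=-M_t^\star(K^\star)^{-1}g_t^\star,\qquad A=\mathbb E[M_t^\star],\qquad\Gamma=\mathbb E[v_t^\star(v_t^\star)^T].$$

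**Assumption 3.1.** The matrix $K^\star$ is invertible. On a closed ball $\mathcal N$ around $z^\star$, the function $\mathcal L(\cdot;\xi)$ is twice continuously differentiable with unbiased gradient and Hessian, and $\nabla^2\mathcal L$ is Lipschitz. The variable $\Lambda_t=\sup_{z\in\mathcal N}\|\nabla^2\mathcal L(z;\xi_t)\|$ has a finite moment of some order $q\ge2$ with $q>1/a$.

**Assumption 3.2.** We have $0<\mathbb E[N^p]<\infty$ for some $p>2\vee(1/a)$.

**Assumption 3.3.** The matrix $\mathbb E[\Pi(K^\star,S)]$ is positive definite.

**Assumption 3.4.** We have $\beta_t=b(t+1)^{-a}$ with $b>0$ and $a\in(0,1]$, and $2b\lambda_{\min}(A)>1$ if $a=1$. Moreover, $\chi_t=O(t^{-a'})$ for some $a'>3a/2$, and $\|\Delta_t\|=O(t^{-\omega})$ on $\mathcal C$ for some $\omega>0$.

The matrix $K^\star$ is invertible when the constraint Jacobian has full row rank and the second-order sufficient condition holds. For $a>1/2$, the assumptions ask for two Hessian moments and $2+\epsilon$ gradient moments.

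By Assumption 3.3, $A=I-(I-\mathbb E[\Pi(K^\star,S)])^\tau$ is symmetric with eigenvalues in $(0,1]$. Set $\iota=1/b$ if $a=1$ and $\iota=0$ otherwise. Then $\bar A=A-\iota I/2$ is positive definite, and we define $\Xi^\star$ by
$$\bar A\,\Xi^\star+\Xi^\star\bar A=\Gamma.$$
This is the limiting covariance of Na and Mahoney (2022, (28)). It is nonzero, because $\mathbb E[v_t^\star\mid\xi_t]=-A(K^\star)^{-1}g_t^\star$ does not vanish identically.

**Lemma 3.5.** Suppose Assumptions 3.1, 3.3 and 3.4 hold. There are constants $r_0,C>0$ such that $\|K_t-K^\star\|\le r_0$ implies
$$\|M_t-M_t^\star\|+\|K_t^{-1}-(K^\star)^{-1}\|\le C\|K_t-K^\star\|,\qquad\mathbb E[M_t\mid\mathcal F_{t-1}]\succeq\tfrac12\lambda_{\min}(A)I.$$
Moreover, on $\mathcal C$,
$$\|K_t-K^\star\|\lesssim t^{-1/3}+t^{-\omega}+\|e_t\|+\frac1t\sum_{i<t}\|e_i\|\longrightarrow0.\tag{2}$$

*Proof.* See Appendix B.1. ∎

Assumptions 3.1–3.4 are in force from now on.

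### 3.2 Iteration recursion

Fix $\sigma\in(\iota/2,\lambda_{\min}(A))$ and $\gamma\in(1/p,1/2)$. We mark the large samples by $\delta_t=\mathbf 1\{N_t>\beta_t^{-\gamma}\}$. Choose $t_0\ge2$ such that, for $t\ge t_0$,
$$\beta_t\le\tfrac12,\qquad P(\delta_t=1)\le\tfrac12,\qquad\sigma\beta_t\le\lambda_{\min}(A)\beta_{t+1}.$$
For $t_0\le i\le t$ define
$$\Phi_{i,t}=\prod_{l=i}^{t-1}(I-\beta_lA),\qquad\pi_{i,t}=\prod_{l=i}^{t-1}(1-\sigma\beta_l).$$
Sums involving these weights run over $t_0\le i<t$. The linearized error, its jump part, and a bound for the jump part are
$$L_t=\sum_i\beta_i\Phi_{i+1,t}v_i^\star,\qquad J_t=\sum_i\beta_i\Phi_{i+1,t}\delta_iv_i^\star,\qquad R_t=\sum_i\beta_i\pi_{i+1,t}\delta_iN_i.$$
Clearly $\|J_t\|\le2\|(K^\star)^{-1}\|R_t$.

**Lemma 3.6.** On an extension of the probability space, there is a stationary process
$$dZ(s)=-\bar AZ(s)\,ds+\Gamma^{1/2}dW(s),\qquad Z(s)\sim\mathcal N(0,\Xi^\star),$$
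that is independent of $\{(\delta_t,\delta_tN_t,\delta_tv_t^\star)\}_t$ and satisfies
$$L_t=\sqrt{\beta_t}Z(s_t)+J_t+O(t^{-\kappa}\sqrt{\beta_t}),\qquad\sup_{s\in[s_t,s_{t+1}]}\|Z(s)-Z(s_t)\|=O(t^{-\kappa}).\tag{3}$$
For each $i$, the increments of $W$ after some deterministic time are independent of $\mathcal F_i$.

*Proof.* See Appendix B.2. ∎

After a large sample, the nonlinear terms of the iteration can exceed $\sqrt{\beta_t}$. The next lemma shows that they remain small relative to the jump that caused them.

**Lemma 3.7.** On $\mathcal C$, we have $\|e_t\|+\|K_t-K^\star\|=O(t^{-\kappa})$ and $\|e_t-L_t\|\lesssim t^{-\kappa}(\sqrt{\beta_t}+R_t)$.

*Proof.* See Appendix B.3. ∎

### 3.3 A diffusion with independent jumps

**Theorem 3.8** (Strong approximation)**.** Almost surely on $\mathcal C$,
$$e_t=\sqrt{\beta_t}\,Z(s_t)+J_t+O\big(t^{-\kappa}(\sqrt{\beta_t}+R_t)\big),\tag{4}$$
where $Z$ is independent of $\{(J_t,R_t)\}_t$. If $P(\mathcal C)>0$, then $e_t/\sqrt{\beta_t}\to\mathcal N(0,\Xi^\star)$ in distribution under $P(\cdot\mid\mathcal C)$.

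*Proof.* See Appendix B.4. ∎

At a given time $R_t=o_P(\sqrt{\beta_t})$, so the central limit theorem does not see the jumps. Along the whole path they can dominate.

## 4 Exact Convergence Rates and Time-Uniform Inference

### 4.1 Controlling the jumps

The jumps can be monitored online through a slowly discounted maximum of the observed gradients:
$$\mu_0=0,\qquad\mu_{t+1}=\big(e^{-\beta_t/\ell_t}\mu_t\big)\vee\|g_t\|,\qquad\ell_t=\log(t+3).$$
This requires no knowledge of $p$ or $A$. Below, $X(s)$ denotes either $\|Z(s)\|/\|\Xi^\star\|^{1/2}$, or $|w^TZ(s)|/(w^T\Xi^\star w)^{1/2}$ for a fixed $w$ with $w^T\Gamma w>0$.

**Lemma 4.1.** The following hold almost surely on $\mathcal C$.

(a) If $u_t\uparrow\infty$ is deterministic and $\sum_tP(N>u_t/\sqrt{\beta_t})<\infty$, then $R_t=o(u_t\sqrt{\beta_t})$.

(b) $R_t\lesssim\beta_t\mu_t+t^{-\kappa}\sqrt{\beta_t}$.

(c) For all large $t$, at least one of the following holds:
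$$X(s_t)^2\le(2-\kappa)\log s_t,\tag{5}$$
$$\|e_t/\sqrt{\beta_t}-Z(s_t)\|+\ell_t\sqrt{\beta_t}\,\mu_t\le t^{-\kappa}.\tag{6}$$

In addition, $\ell_t\sqrt{\beta_t}\,\mu_t\to0$ in probability on $\mathcal C$.

*Proof.* See Appendix C.2. ∎

Part (c) is where the independence in Theorem 3.8 is used. It says that a visible jump and a near-record Gaussian excursion coincide only finitely often.

### 4.2 A test for almost sure rates

Let $k$ be the multiplicity of the largest eigenvalue of $\Xi^\star$.

**Theorem 4.2** (All almost sure rates)**.** Let $u_t$ be a deterministic, positive, nondecreasing sequence. Almost surely on $\mathcal C$,
$$\|z_t-z^\star\|\le u_t\sqrt{\beta_t\|\Xi^\star\|}\quad\text{for all large }t$$
if and only if
$$\sum_t\beta_tu_t^ke^{-u_t^2/2}<\infty\qquad\text{and}\qquad\sum_tP\big(N>u_t/\sqrt{\beta_t}\big)<\infty.\tag{7}$$
If the second series diverges, then $\limsup_t\|e_t\|/(u_t\sqrt{\beta_t})=\infty$ almost surely on $\mathcal C$. This last statement does not need Assumption 3.2.

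*Proof.* See Appendix C.3. ∎

The sketching distribution enters the first series through $\Xi^\star$, but it does not enter the second. Thus no admissible sketch removes the effect of heavy tails.

For $a<1$, the dividing line between the two regimes is the condition
$$\mathbb E\left[\frac{N^{2/a}}{\{\log(2+N)\}^{1/a}}\right]<\infty.\tag{8}$$

**Corollary 4.3.** The following hold almost surely on $\mathcal C$.

(a) If $a=1$, or if $a<1$ and (8) holds, then
$$\limsup_{t\to\infty}\frac{\|e_t\|^2}{2\beta_t\log s_t}=\|\Xi^\star\|,\qquad\limsup_{t\to\infty}\frac{\|e_t\|^2/(\beta_t\|\Xi^\star\|)-2\log s_t}{\log\log s_t}=k+2.$$
Here $\log s_t\sim(1-a)\log t$ for $a<1$, and $\log s_t\sim\log\log t$ for $a=1$.

(b) If $a<1$ and (8) fails, then $\limsup_t\|e_t\|/\sqrt{\beta_t\log(1/\beta_t)}=\infty$.

(c) Let $2<r<2/a$. Then $\limsup_tt^{a-1/r}\|e_t\|$ equals $0$ if $\mathbb E[N^r]<\infty$, and equals $\infty$ otherwise.

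*Proof.* See Appendix C.4. ∎

Condition (8) implies the moment bound in Assumption 3.2, and part (b) does not use that assumption. So the equivalence between (8) and the rate $\sqrt{\beta_t\log(1/\beta_t)}$ needs no prior moment condition beyond unbiasedness.

**Remark 4.4.** Take $f(x;\xi)=\frac12(x_1-\xi)^2+\frac12x_2^2$ and $c(x)=x_2$. Use $S=I$, $\Delta_t=0$, $\bar\alpha_t=\beta_t$ and $a\in(1/2,1)$. Let $\xi$ be symmetric with $P(|\xi|>y)=y^{-r}$ for $y\ge1$, where $2<r<2/a$. Then
$$z_{t+1}=(1-\beta_t)z_t+\beta_t(\xi_t,0,0),$$
which converges to $z^\star=0$ almost surely. By Corollary 4.3(c), $\|e_t\|>t^{1/r-a}$ infinitely often, and this exceeds $\sqrt{\beta_t}$ by a power of $t$.

Hence the rate stated in Na and Mahoney (2022, Theorem 4.14(b)) under two moments fails in this example for every $a\in(1/2,1)$. Taking $r>3$, the rate stated under three moments fails for $a<2/3$. The example meets their hypotheses provided that the compact set containing the iterates may depend on the path. That reading is needed for any additive noise with unbounded support, including the Gaussian noise in their experiments.

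### 4.3 A confidence sequence

Fix $\alpha\in(0,1)$ and a vector $w$ with $w^T\Gamma w>0$, which implies $w^T\Xi^\star w>0$. We need estimates of $\Xi^\star$ and of
$$\vartheta=\frac{w^T\Gamma w}{2w^T\Xi^\star w}.$$
Any estimates that converge almost surely at a polynomial rate will do. For definiteness, let
$$\hat A_t=\frac1{2t}\sum_{i<t}(M_i+M_i^T)-\frac\iota2I,\qquad\hat\Gamma_t=\frac1t\sum_{i<t}v_iv_i^T,\qquad\hat A_t\hat\Xi_t+\hat\Xi_t\hat A_t=\hat\Gamma_t,$$
and let $\hat\vartheta_t=w^T\hat\Gamma_tw/(2w^T\hat\Xi_tw)$.

For $s\ge s'>0$ define the boundary
$$u(s;s',\vartheta)=\sqrt{2y+\log(2y)},\qquad y=1\vee\log\frac{\sqrt{2/\pi}\;\vartheta\,s\,\{1+\log(s/s')\}^2}{-\log(1-\alpha)}.$$
If monitoring starts at time $T$, the interval reported at time $t\ge T$ is
$$\mathrm{CI}_{T,t}=w^Tz_t\pm\Big\{u(s_t;s_T,\hat\vartheta_t)\sqrt{\beta_t\,w^T\hat\Xi_tw}+\|w\|\,\ell_t\beta_t\mu_t\Big\}.\tag{9}$$
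We set $\mathrm{CI}_{T,t}=\mathbb R$ unless $\hat A_t\succ0$ and $w^T\hat\Gamma_tw>0$.

**Theorem 4.5** (Exact time-uniform coverage)**.** If $P(\mathcal C)>0$, then
$$\lim_{T\to\infty}P\big(w^Tz^\star\in\mathrm{CI}_{T,t}\ \text{ for all }t\ge T\ \big|\ \mathcal C\big)=1-\alpha.$$
If $a=1$ or (8) holds, the same is true with the last term of (9) deleted.

*Proof.* See Appendix C.5. ∎

In particular, the interval has asymptotic coverage at least $1-\alpha$ at any data-dependent time after $T$. When $a<1$ and (8) fails, some correction for jumps is unavoidable. By Corollary 4.3(b), $z^\star$ then falls infinitely often outside any balls of radius $O(\sqrt{\beta_t\log t})$ around $z_t$.

The correction costs nothing to first order. By Lemma 4.1, for fixed $T$ the half-width of (9) is
$$(1+o_P(1))\sqrt{2\beta_t\,w^T\Xi^\star w\,\log s_t}.$$
The constant $2$ cannot be lowered. An interval built with a smaller constant lies inside (9) for all $t\ge T$ once $T$ is large, whatever the value of $\alpha$. By Theorem 4.5, the probability that it covers $w^Tz^\star$ for all large $t$ is therefore zero.

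## 5 Conclusion

Near a solution, the AI-StoSQP error is a Gaussian diffusion plus independent jumps. This description determines every monotone almost sure envelope of the normalized error. It also gives confidence sequences with asymptotically exact coverage, under the same gradient moments as fixed-time inference.

We have not quantified how fast the coverage converges. As with other extreme-value limits, it may be slow, particularly for $a=1$. A version of Theorem 4.2 for noise with exactly two moments also remains open.

## References

A. S. Berahas, F. E. Curtis, D. Robinson, and B. Zhou. Sequential quadratic optimization for nonlinear equality constrained stochastic optimization. *SIAM J. Optim.*, 31:1352–1379, 2021.

P. J. Bickel and M. Rosenblatt. On some global measures of the deviations of density function estimates. *Ann. Statist.*, 1:1071–1095, 1973.

D. A. Darling and P. Erdős. A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.*, 23:143–155, 1956.

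X. Du, W. Zhu, W. B. Wu, and S. Na. Online statistical inference of constrained stochastic optimization via random scaling. arXiv:2505.18327, 2025.

X. Du, E. Rebrova, M. Dereziński, and S. Na. Inference for Newton methods with accelerated sketch-and-project via random scaling. arXiv:2609.12421, 2026.

P. Erdős. On the law of the iterated logarithm. *Ann. of Math.*, 43:419–436, 1942.

W. Feller. A limit theorem for random variables with infinite moments. *Amer. J. Math.*, 68:257–262, 1946.

D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3:100–118, 1975.

Y. Gao, M. K. Ng, M. W. Mahoney, and S. Na. Online inference of constrained optimization: primal-dual optimality and sequential quadratic programming. arXiv:2512.08948, 2025.

R. M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 36:1660–1690, 2015.

G. Kersting. Almost sure approximation of the Robbins–Monro process by sums of independent random variables. *Ann. Probab.*, 5:954–965, 1977.

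J. Keslin and W. B. Wu. Strong Gaussian approximation of constant learning rate SGD: bias and trajectory inference. arXiv:2610.14567, 2026.

A. N. Kolmogorov and Yu. A. Rozanov. On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.*, 5:204–208, 1960.

V. Koval and R. Schwabe. A law of the iterated logarithm for stochastic approximation procedures in $d$-dimensional Euclidean space. *Stochastic Process. Appl.*, 105:299–313, 2003.

W. Kuang, M. Anitescu, and S. Na. Online covariance matrix estimation in sketched Newton methods. arXiv:2502.07114, 2025.

T. L. Lai. Limit theorems for delayed sums. *Ann. Probab.*, 2:432–440, 1974.

M. R. Leadbetter, G. Lindgren, and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

A. Mokkadem and M. Pelletier. The compact law of the iterated logarithm for multivariate stochastic approximation algorithms. *Stoch. Anal. Appl.*, 23:181–203, 2005.

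S. Na and M. W. Mahoney. Asymptotic convergence rate and statistical inference for stochastic sequential quadratic programming. arXiv:2205.13687, 2022.

S. Na and M. W. Mahoney. Statistical inference of constrained stochastic optimization via sketched sequential quadratic programming. *J. Mach. Learn. Res.*, 26, 2025.

M. Pelletier. On the almost sure asymptotic behaviour of stochastic algorithms. *Stochastic Process. Appl.*, 78:217–244, 1998.

J. Pickands III. Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.*, 145:51–73, 1969.

H. Wang, X. Du, and S. Na. Inference of online Newton methods with Nesterov's accelerated sketching. arXiv:2604.23436, 2026.

H. Wang, J. Ye, and S. Na. A free lunch: gradient averaging achieves optimal statistical efficiency in Newton sketch. arXiv:2611.23671, 2026.

I. Waudby-Smith, D. Arbour, R. Sinha, E. H. Kennedy, and A. Ramdas. Time-uniform central limit theory and asymptotic confidence sequences. *Ann. Statist.*, 52, 2024.

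C. Xie, K. Jin, J. Liang, and Z. Zhang. Asymptotic time-uniform inference for parameters in averaged stochastic approximation. arXiv:2410.15057, 2024.

J. Ye and S. Na. Online statistical inference for derivative-free constrained stochastic optimization. arXiv:2611.31687, 2026.

A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields*, 74:535–566, 1987.

V. M. Zolotarev. Concerning a certain probability problem. *Theory Probab. Appl.*, 6:201–204, 1961.

## A Auxiliary Lemmas

We call $\mathcal W_j=\{t\ge t_0:j\le s_t<j+1\}$ the $j$-th *window*, and write $t_j$ for its first element. For large $j$ we have $\sum_{t\in\mathcal W_j}\beta_t\in[1/2,3/2]$ and $t_j\gtrsim j$. Replacing $i$ by $i+1$ changes $\pi_{i,t}$ and $\|\Phi_{i,t}\|$ by a factor of at most $2$.

**Lemma A.1.** For every $\iota'>\iota$ we have $t/i\lesssim e^{\iota'(s_t-s_i)}$, uniformly in $t_0\le i\le t$. There are $\theta_0,c_0>0$ such that, for $\theta\in[0,\theta_0]$,
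$$\pi_{i,t}\sqrt{\beta_i}\,i^{-\theta}\lesssim e^{-c_0(s_t-s_i)}\sqrt{\beta_t}\,t^{-\theta},\qquad\|\Phi_{i,t}\|\,i^{-\theta}\lesssim e^{-c_0(s_t-s_i)}\pi_{i,t}\,t^{-\theta}.$$
Also, $\sum_{i<t}\beta_ie^{-y(s_t-s_i)}\le1/y$ for every $y>0$.

*Proof.* We have $\log\frac{t+1}{i+1}\le\sum_{l=i}^{t-1}\frac1{l+1}$ and $\frac1{(l+1)\beta_l}\to\iota$, which gives the first claim. The next two follow from it, because $\iota/2<\sigma<\lambda_{\min}(A)$ and
$$\beta_i/\beta_t\le t/i,\qquad\pi_{i,t}\le e^{-\sigma(s_t-s_i)},\qquad\|\Phi_{i,t}\|\le\pi_{i,t}e^{-(\lambda_{\min}(A)-\sigma)(s_t-s_i)}.$$
The last sum is a lower Riemann sum for $\int_0^\infty e^{-ys}ds$. ∎

In particular, indices in the same window are comparable, and $\pi_{t_0,t}=O(t^{-\kappa}\sqrt{\beta_t})$.

We apply the inequality of Freedman (1975) coordinatewise. It states that a real martingale starting at zero, with increments bounded by $B$ and total conditional variance at most $V$, exceeds $y>0$ with probability at most $\exp\{-y^2/(2V+2By)\}$.

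**Lemma A.2.** Let $\theta\in[0,\theta_0]$. Let $X_i$ be martingale differences with $\|X_i\|\le C\beta_i^{-1/2}i^{-\theta}$ and conditional second moment at most $Ci^{-2\theta}$. Then
$$\sum_i\beta_i\Phi_{i+1,t}X_i=O(\sqrt{\beta_t}\,t^{-\theta}\log t).$$

*Proof.* Fix $t$. By Lemma A.1, the summands are bounded by a constant times $\sqrt{\beta_t}t^{-\theta}$, and their total conditional variance by a constant times $\beta_tt^{-2\theta}$. For large $C'$, the norm of the sum therefore exceeds $C'\sqrt{\beta_t}t^{-\theta}\log t$ with probability $O(t^{-2})$. Apply the Borel–Cantelli lemma. ∎

**Lemma A.3.** Let $X_i$ be martingale differences with uniformly bounded conditional moments of some order $\varrho\ge2$, where $\varrho>1/a$. Almost surely, for every nonnegative sequence satisfying $r_{i+1}\ge(1-\sigma\beta_i)r_i$,
$$\Big\|\sum_i\beta_i\Phi_{i+1,t}\,r_iX_i\Big\|\lesssim t^{-\kappa}r_t.$$

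*Proof.* Fix $\theta\in(1/\varrho,a)$. By Borel–Cantelli, $\|X_i\|\le i^\theta$ eventually. The truncated variable $X_i\mathbf 1\{\|X_i\|\le i^\theta\}$ has conditional mean $O(i^{-\theta(\varrho-1)})$.

Let $l\le l'$ lie in one window. After truncation and centering, $\sum_{i=l}^{l'}\beta_iX_i$ has increments $O(l^{\theta-a})$ and conditional variance $O(\beta_l)$. For each $l$ there are $O(l)$ choices of $l'$. Freedman's inequality and Borel–Cantelli give
$$\Big\|\sum_{i=l}^{l'}\beta_iX_i\Big\|\lesssim l^{-\kappa}\quad\text{uniformly over such pairs.}$$

Now project onto an eigenvector of $A$ with eigenvalue $\sigma'$. The weights $r_i\prod_{h=i+1}^{t-1}(1-\sigma'\beta_h)$ are nondecreasing in $i$, since $\sigma\beta_i\le\sigma'\beta_{i+1}$. Consider a window whose last index below $t$ is $l'$. By Abel's inequality and Lemma A.1, its contribution is at most a constant times
$$(l')^{-\kappa}r_{l'}\|\Phi_{l',t}\|\lesssim e^{-c_0(s_t-s_{l'})}t^{-\kappa}\pi_{l',t}r_{l'}\le e^{-c_0(s_t-s_{l'})}t^{-\kappa}r_t.$$
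Summing over windows completes the proof. ∎

## B Proofs of Section 3

### B.1 Proof of Lemma 3.5

The matrix $\Pi(K,S)$ projects orthogonally onto $K\cdot\mathrm{range}(S)$. We may therefore replace a nonzero $S$ by a matrix with orthonormal columns and the same range. Then $S^TK^2S\succeq\|K^{-1}\|^{-2}I$, so $K\mapsto\Pi(K,S)$ is Lipschitz near $K^\star$ with a constant independent of $S$. A product of $\tau$ such contractions is also Lipschitz, and so is $K\mapsto K^{-1}$. This proves the first bound. The second follows for small $r_0$, because $\mathbb E[M_t\mid\mathcal F_{t-1}]$ is symmetric and within $Cr_0$ of $A$.

The variables $\{\nabla_x^2\mathcal L(z_i;\xi_i)-\nabla_x^2\mathcal L(z_i)\}\mathbf 1\{z_i\in\mathcal N\}$ are martingale differences with bounded variance. Their average is thus $O(t^{-1/3})$. On $\mathcal C$ the indicator eventually equals one, and Lipschitz continuity of $\nabla^2\mathcal L$ gives (2). ∎

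### B.2 Proof of Lemma 3.6

Since $\gamma p>1$ and $\gamma(p-1)>1/2$, Markov's inequality gives
$$\mathbb E[\delta_t]\lesssim\beta_tt^{-\kappa},\qquad\mathbb E[\delta_tN_t]\lesssim\sqrt{\beta_t}\,t^{-\kappa},\qquad\mathbb E[\delta_tN_t^2]\lesssim\beta_t^{\gamma(p-2)}.\tag{B.1}$$

**Step 1: Resample the large values.** If $\delta_t=0$, set $\tilde v_t=v_t^\star$. Otherwise, let $\tilde v_t$ be a fresh draw from the law of $v_t^\star$ given $\delta_t=0$. In both cases $\tilde v_t$ has that conditional law. Hence $\{\tilde v_t\}_t$ is independent of $\{(\delta_t,\delta_tN_t,\delta_tv_t^\star)\}_t$.

Since $\mathbb E[v_t^\star]=0$, (B.1) implies
$$\|\tilde v_t\|\le C\beta_t^{-\gamma},\qquad\|\mathbb E\tilde v_t\|\lesssim\sqrt{\beta_t}\,t^{-\kappa},\qquad\|\mathrm{Cov}(\tilde v_t)-\Gamma\|\lesssim\beta_t^{\gamma(p-2)}.$$
Put $X_t=\tilde v_t-\mathbb E\tilde v_t$, so that
$$v_t^\star=X_t+\delta_tv_t^\star+(\mathbb E\tilde v_t-\delta_t\tilde v_t).$$
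The last bracket has mean $O(\sqrt{\beta_t}t^{-\kappa})$. After centering, it satisfies the conditions of Lemma A.2 with some $\theta>0$. Lemmas A.1 and A.2 therefore give
$$L_t=\sqrt{\beta_t}\,U_t+J_t+O(t^{-\kappa}\sqrt{\beta_t}),\qquad U_t:=\beta_t^{-1/2}\sum_i\beta_i\Phi_{i+1,t}X_i=O(\log t).$$

We have $\sqrt{\beta_t/\beta_{t+1}}=1+\iota\beta_t/2+O(\beta_tt^{-\kappa})$ and $\sqrt{\beta_t}X_t=O(t^{-\kappa})$. It follows that
$$U_{t+1}-U_t=-\beta_t\bar AU_t+\sqrt{\beta_t}X_t+O(\beta_tt^{-\kappa}).\tag{B.2}$$

**Step 2: Couple short blocks.** We use Theorem 1.1 of Zaitsev (1987), combined with the Strassen–Dudley theorem. It concerns a sum of independent centered vectors in $\mathbb R^n$, each of norm at most $B$. For each $y>0$, the sum can be coupled with a centered Gaussian vector of the same covariance, so that their distance exceeds $y$ with probability at most $C_ne^{-y/(C_nB)}$.

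Let $\epsilon=\frac{1/2-\gamma}4\wedge\frac{\gamma(p-2)}6$. Define $\nu_0=t_0$ and $\nu_{l+1}=\nu_l+\lceil\beta_{\nu_l}^{\epsilon-1}\rceil$. Then $\nu_{l+1}/\nu_l\to1$, and $h_l:=s_{\nu_{l+1}}-s_{\nu_l}$ is of order $\beta_{\nu_l}^\epsilon$. The block sum
$$\Sigma_l=\sum_{\nu_l\le i<\nu_{l+1}}\sqrt{\beta_i}X_i$$
has summands of norm at most $C\beta_{\nu_l}^{4\epsilon}$. Its covariance is $h_l\Gamma_l$, where
$$\|\Gamma_l^{1/2}-\Gamma^{1/2}\|\le\|\Gamma_l-\Gamma\|^{1/2}\lesssim\beta_{\nu_l}^{3\epsilon}.$$

Apply the coupling with $y=\beta_{\nu_l}^{3\epsilon}$. Represent the Gaussian vector as $\Gamma_l^{1/2}$ times the increment of a standard Brownian path on $[s_{\nu_l},s_{\nu_{l+1}}]$. This path can be realized as a function of $\Sigma_l$ and an independent uniform variable. Concatenating the paths gives a Brownian motion $W$. By Borel–Cantelli,
$$\Sigma_l-\Gamma^{1/2}\{W(s_{\nu_{l+1}})-W(s_{\nu_l})\}=O(\beta_{\nu_l}^{3\epsilon})=O(h_l\nu_l^{-\kappa}).\tag{B.3}$$

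Start $Z$ at time $s_{t_0}$ from an independent $\mathcal N(0,\Xi^\star)$ vector. Both independence claims of the lemma hold by construction.

**Step 3: Compare the recursions.** By Freedman's inequality and Borel–Cantelli, all partial sums within block $l$ are $O(\sqrt{h_l}\log\nu_l)$. Gaussian tail bounds give the same estimate for the oscillation of $W$ on that block, and show that $Z=O(\log\nu_l)$ there. By (B.2) and the equation for $Z$, both $U$ and $Z$ oscillate by $O(\nu_l^{-\kappa})$ on block $l$. This proves the second part of (3).

Let $D_l=U_{\nu_l}-Z(s_{\nu_l})$. Summing (B.2) over the block and using (B.3), we get
$$D_{l+1}=(I-h_l\bar A)D_l+O(h_l\nu_l^{-\kappa}).$$
Since $\bar A\succ0$, iterating and using the first claim of Lemma A.1 gives $D_l=O(\nu_l^{-\kappa})$ for small $\kappa$. With the oscillation bounds, this yields $U_t-Z(s_t)=O(t^{-\kappa})$. ∎

### B.3 Proof of Lemma 3.7

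Let $\mathcal G_t=\{z_t\in\mathcal N,\ \|K_t-K^\star\|\le r_0\}\in\mathcal F_{t-1}$. On $\mathcal C$, this event occurs for all large $t$. On $\mathcal G_t$ write
$$g_t=g_t^\star+H_te_t,\qquad H_t=\int_0^1\nabla^2\mathcal L(z^\star+ye_t;\xi_t)\,dy,\qquad P_t=\frac{\bar\alpha_t}{\beta_t}M_tK_t^{-1}.$$
Then
$$e_{t+1}=(I-\beta_tA)e_t+\beta_tv_t^\star+\beta_t(E_t'+E_t'')e_t+\beta_t\eta_t,$$
where
$$E_t'=\mathbb E[P_tH_t\mid\mathcal F_{t-1}]-P_tH_t,\qquad E_t''=A-\mathbb E[P_tH_t\mid\mathcal F_{t-1}],\qquad\eta_t=\{M_t^\star(K^\star)^{-1}-P_t\}g_t^\star.$$
Set these three quantities to zero off $\mathcal G_t$. The matrices $E_t'$ are martingale differences with bounded conditional $q$-th moments.

The sample and the sketches are independent, and $|\bar\alpha_t/\beta_t-1|\le\chi_t/\beta_t\le C\sqrt{\beta_t}t^{-\kappa}$. Lemma 3.5 therefore gives, with a deterministic $C$,
$$\begin{aligned}\|E_t''\|&\le C(\|K_t-K^\star\|+\|e_t\|+t^{-\kappa}),\\\|\eta_t\|&\le C(\|K_t-K^\star\|+t^{-\kappa})N_t,\\\|\mathbb E[\eta_t\mid\mathcal F_{t-1}]\|&\le C\sqrt{\beta_t}\,t^{-\kappa}.\end{aligned}\tag{B.4}$$
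Unrolling the recursion, we obtain on $\mathcal C$
$$e_t-L_t=\sum_i\beta_i\Phi_{i+1,t}\{(E_i'+E_i'')e_i+\eta_i\}+O(\pi_{t_0,t}).\tag{B.5}$$

Define the envelope $\bar e_t=\max_{t_0\le i\le t}\pi_{i,t}\|e_i\|$, which is $\mathcal F_{t-1}$-measurable. Apply Lemma A.3 with $X_i=E_i'e_i/\bar e_i$ (where $0/0=0$) and $r_i=\bar e_i$. This gives
$$\Big\|\sum_i\beta_i\Phi_{i+1,t}E_i'e_i\Big\|\lesssim t^{-\kappa}\bar e_t.\tag{B.6}$$
Since $\pi_{i,t}\bar e_i\le\bar e_t$, we also have the implication
$$\|e_t\|\le\tfrac12\bar e_t+r_t\ \text{ for all large }t\quad\Longrightarrow\quad\bar e_t\lesssim\pi_{t_0,t}+\max_{t_0\le i\le t}\pi_{i,t}r_i.\tag{B.7}$$

**Step 1: A crude rate.** Apply Lemma A.3 with $r_i=1$ to $v_i^\star+\eta_i-\mathbb E[\eta_i\mid\mathcal F_{i-1}]$. Together with (B.4), this shows that $L_t+\sum_i\beta_i\Phi_{i+1,t}\eta_i=O(t^{-\kappa})$.

On $\mathcal C$ we have $E_i''\to0$, so by Lemma A.1 the $E''$ term in (B.5) is $o(1)\bar e_t$. Hence $\|e_t\|\le o(1)\bar e_t+O(t^{-\kappa})$. By (B.7), $e_t=O(t^{-\kappa})$. By (2), also $K_t-K^\star=O(t^{-\kappa})$.

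**Step 2: The refined bound.** After decreasing $\kappa$, we may add the requirement $\|K_t-K^\star\|\le t^{-\kappa}$ to $\mathcal G_t$. The $E''$ term is now $O(t^{-\kappa}\bar e_t)$, and $\|\eta_t\|\le Ct^{-\kappa}N_t$.

We split $\eta_i$ into three parts.

- The part $\delta_i\eta_i$ contributes $O(t^{-\kappa}R_t)$ to (B.5), by Lemma A.1.
- The conditional mean of $(1-\delta_i)\eta_i$ is $O(\sqrt{\beta_i}i^{-\kappa})$, by (B.1) and (B.4). It contributes $O(\sqrt{\beta_t}t^{-\kappa})$.
- The centered part of $(1-\delta_i)\eta_i$ contributes $O(\sqrt{\beta_t}t^{-\kappa}\log t)$, by Lemma A.2.

Combining these with (B.6), we find
$$\|e_t-L_t\|\lesssim t^{-\kappa}(\bar e_t+R_t+\sqrt{\beta_t}).$$
By Appendix B.2, $\|L_t\|\lesssim\sqrt{\beta_t}\log t+R_t$. Since $\pi_{i,t}R_i\le R_t$, (B.7) gives
$$\bar e_t\lesssim\sqrt{\beta_t}\log t+R_t.\tag{B.8}$$
Substituting (B.8) into the preceding bound proves the lemma. ∎

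### B.4 Proof of Theorem 3.8

Lemmas 3.6 and 3.7 give (4). By (B.1) and Lemma A.1, $\mathbb E[R_t]\lesssim t^{-\kappa}\sqrt{\beta_t}$. Hence $e_t/\sqrt{\beta_t}-Z(s_t)\to0$ in probability on $\mathcal C$.

The vector $Z(s_t)-e^{-\bar As_t/2}Z(s_t/2)$ differs from $Z(s_t)$ by $o_P(1)$. For large $t$ it is independent of any fixed $\mathcal F_i$. The Gaussian limit thus holds conditionally on any event of $\bigcup_i\mathcal F_i$ with positive probability. Such events approximate $\mathcal C$ arbitrarily well in probability, which proves the claim. ∎

## C Proofs of Section 4

### C.1 Extremes of the Gaussian process

Write $\psi(u)=u^ke^{-u^2/2}$.

**Lemma C.1.** Let $X(s)=\|Z(s)\|/\|\Xi^\star\|^{1/2}$.

(a) For $u\ge2$, we have $P(\sup_{[j,j+1]}X>u)\lesssim\psi(u)$.

(b) Let $y_j$ be nondecreasing, and let $\mathcal J$ be a set of integers on which $\sqrt{\log j}\le y_j\le3\sqrt{\log j}$. If $\sum_{j\in\mathcal J}\psi(y_j)=\infty$, then almost surely $\sup_{[j,j+1)}X>y_j$ for infinitely many $j\in\mathcal J$.

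*Proof.* (a) For $u\ge1$, the probability $P(X(s)\ge u)$ is of order $u^{k-2}e^{-u^2/2}$ (Zolotarev, 1961). Let $\varsigma$ be the first time after $j$ at which $X\ge u$, and let $h\le u^{-2}$.

Given the past at $\varsigma$, the component of $Z(\varsigma+h)$ along $Z(\varsigma)$ is Gaussian. Since $\|\bar A\|\le1$, its mean is at least $(1-h)\|Z(\varsigma)\|$. So $X(\varsigma+h)\ge u-1/u$ with conditional probability at least $1/2$. Computing the expected time in $[j,j+2]$ that $X$ spends at or above $u-1/u$, we get
$$\frac{P(\varsigma\le j+1)}{2u^2}\le2P\big(X(j)\ge u-1/u\big)\lesssim u^{k-2}e^{-u^2/2}.$$

(b) Let the columns of $Q$ be an orthonormal basis of the top eigenspace of $\Xi^\star$. Put $Y=Q^TZ/\|\Xi^\star\|^{1/2}$. Then $Y(s)\sim\mathcal N(0,I_k)$ and $\|Y\|\le X$. Moreover,
$$Y(s+h)=C_hY(s)+\zeta,\qquad C_h=Q^Te^{-h\bar A}Q,$$
where $\zeta$ is Gaussian and independent of $Y(s)$. With $\bar h=h\wedge1$, we have $\mathrm{Cov}(\zeta)=I-C_h^2\preceq2\bar hI$ and $\|C_h\|\le e^{-c_0h}\wedge(1-2c_0\bar h)$.

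For each $j\in\mathcal J$, place $\lceil\log j\rceil$ points in $[j,j+1)$ with spacing $1/\lceil\log j\rceil$, starting at $j$. Attach to each point $s$ the event $E_s=\{\|Y(s)\|>y_j\}$. The sum of the probabilities of these events is of order $\sum_{j\in\mathcal J}\psi(y_j)=\infty$.

Let $s\in[j,j+1)$ and $s+h$ be two such points, with $h>0$. On $E_s\cap E_{s+h}$, either $\|Y(s)\|>(1+c_0\bar h)y_j$ or $\|\zeta\|\ge c_0\bar hy_j$. Therefore
$$P(E_s\cap E_{s+h})\lesssim P(E_s)\,e^{-c_0\bar hy_j^2}.$$
For jointly Gaussian vectors, the correlation between any two square-integrable functions is at most the largest canonical correlation (Kolmogorov and Rozanov, 1960). Since $P(E_{s+h})\le P(E_s)$, the covariance of the two indicators is also at most $e^{-c_0h}P(E_s)$. The geometric mean of the two bounds gives
$$\mathrm{Cov}(\mathbf 1_{E_s},\mathbf 1_{E_{s+h}})\lesssim P(E_s)\exp\{-c_0(\bar h\log j+h)\}.$$

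The sum of the exponential factor over all later points is bounded uniformly in $s$. So each partial sum of the indicators has variance at most a constant times its mean. By Chebyshev's inequality, infinitely many of the events occur almost surely. ∎

Now let $w^T\Gamma w>0$ and $Y(s)=w^TZ(s)/(w^T\Xi^\star w)^{1/2}$. This is a stationary Gaussian process with unit variance. Its correlation function decays exponentially, and at lag $h\ge0$ it equals
$$\frac{w^Te^{-h\bar A}\Xi^\star w}{w^T\Xi^\star w}=1-\vartheta h+o(h).$$
Put $\rho(u)=\sqrt{2/\pi}\,\vartheta ue^{-u^2/2}$. We use two classical facts about such processes. The first is Pickands' theorem (Pickands, 1969; Leadbetter et al., 1983, Theorem 12.2.9), which gives
$$P\big(\sup\nolimits_{[s,s+1]}|Y|>u\big)\lesssim\rho(u),\qquad u\ge1.\tag{C.1}$$
The second is the two-sided Gumbel limit (Bickel and Rosenblatt, 1973, Theorem A1 and its corollary). If $u\to\infty$ and $h\rho(u)\to y\in(0,\infty)$, then
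$$P\big(\sup\nolimits_{[s,s+h]}|Y|\le u\big)\to e^{-y}.\tag{C.2}$$

**Lemma C.2.** For $\epsilon\in\mathbb R$, let $u_T^\epsilon(s)=u(s;s_T,\vartheta)+\epsilon/u(s;s_T,\vartheta)$. Let $\mathcal A_T^\epsilon$ be the event that $|Y(s)|\le u_T^\epsilon(s)$ for all $s\ge s_T$. If $P(\mathcal C)>0$, then
$$P(\mathcal A_T^\epsilon\mid\mathcal C)\to(1-\alpha)^{e^{-\epsilon}}.$$

*Proof.* Let $x=-e^{-\epsilon}\log(1-\alpha)$. Let $\phi(y)=y^{-1}(1+\log y)^{-2}$, which is a decreasing probability density on $[1,\infty)$. For large $T$ the boundary increases in $s$. By its definition, uniformly in $s\ge s_T$,
$$\rho(u_T^\epsilon(s))=(1+o(1))\,x\,\phi(s/s_T)/s_T.$$

Fix a partition $1=y_0<\dots<y_r$. By (C.1), the probability of a crossing after time $y_rs_T$ is at most $C\int_{y_r}^\infty\phi+o(1)$.

On $[y_is_T,y_{i+1}s_T]$ the boundary lies between its values at the two endpoints. By (C.2), the probabilities of staying below these two constant levels converge to
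$$\exp\{-x(y_{i+1}-y_i)\phi(y_i)\}\qquad\text{and}\qquad\exp\{-x(y_{i+1}-y_i)\phi(y_{i+1})\}.$$

We next check asymptotic independence. Delete an initial piece of length $\sqrt{s_T}$ from each interval. By (C.1), a crossing in a deleted piece has probability $O(s_T^{-1/2})$. On the rest of interval $i$, replace $Z(s)$ by
$$Z(s)-e^{-(s-y_is_T)\bar A}Z(y_is_T).$$
This changes $Y$ by $O_P(e^{-c_0\sqrt{s_T}})$, which does not affect the limits in (C.2). The modified processes depend on disjoint increments of $W$. They are therefore independent of each other and, for large $T$, of any fixed $\mathcal F_l$.

Now refine the partition and let $y_r\to\infty$. For every $E\in\bigcup_l\mathcal F_l$ we obtain $P(\mathcal A_T^\epsilon\cap E)\to e^{-x}P(E)$. Approximating $\mathcal C$ by such events completes the proof. ∎

### C.2 Proof of Lemma 4.1

We begin with two observations. First, for any positive nondecreasing $u_t$, *convergence of the second series in (7) is unaffected when $u_t$ is multiplied by a positive constant.* Indeed, $y_t=u_t/\sqrt{\beta_t}$ is nondecreasing, and $y_{rt}\ge(r/2)^{a/2}y_t$ for integers $r,t\ge1$. If $(r/2)^{a/2}\ge C$, then
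$$\sum_{t\ge1}P(N>Cy_t)\ge\sum_{t\ge1}P(N>y_{rt})\ge\frac1r\sum_{t\ge r}P(N>y_t).$$

Second, by (B.1), the window $\mathcal W_j$ contains at least $r$ large samples with probability at most $(Cj^{-\kappa})^r$. This is summable in $j$ for large $r$. So the number of large samples per window is almost surely bounded, and for every $y>0$,
$$\sup_t\sum_{t_0\le i<t}e^{-y(s_t-s_i)}\delta_i<\infty.\tag{C.3}$$

**(a)** By the first observation and Borel–Cantelli, $\sqrt{\beta_t}N_t=o(u_t)$. Lemma A.1 and (C.3) then give
$$R_t\lesssim\sqrt{\beta_t}\,\max_{i<t}\sqrt{\beta_i}N_i=o(u_t\sqrt{\beta_t}).$$

**(b)** Let $\varpi_{i,t}=\exp(-\sum_{l=i}^{t-1}\beta_l/\ell_l)$, so that $\mu_t=\max_{i<t}\varpi_{i+1,t}\|g_i\|$. Define
$$\mu_t^\circ=\max_{t_0\le i<t}\varpi_{i+1,t}\delta_iN_i.$$
The sequence $\mu^\circ$ is independent of $Z$. We claim that
$$R_t\lesssim\beta_t\mu_t^\circ+t^{-\kappa}\sqrt{\beta_t}.\tag{C.4}$$
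If $a=1$, then (B.1) shows that only finitely many samples are large, so $R_t=O(\pi_{t_0,t})$. If $a<1$, then $\iota=0$, and Lemma A.1 with $\ell_t\to\infty$ gives
$$\beta_i\pi_{i+1,t}\lesssim\beta_te^{-c_0(s_t-s_i)}\varpi_{i+1,t}.$$
In that case (C.4) follows from (C.3).

Assumption 3.1 implies $\Lambda_i=o(i^{1/q})$, so $\beta_i\Lambda_i=O(i^{-\kappa})$. By (B.8) and (C.4), on $\mathcal C$ and for large $i$,
$$\big|\|g_i\|-\delta_iN_i\big|\le\beta_i^{-\gamma}+\Lambda_i\|e_i\|\le\tfrac14\mu_i^\circ+O(i^{-\kappa}\beta_i^{-1/2}).$$
We have $\varpi_{i+1,t}\mu_i^\circ\le2\mu_t^\circ$, and we may take $\kappa<a/2$. Multiplying by $\varpi_{i+1,t}$ and maximizing over $i$ yields
$$|\mu_t-\mu_t^\circ|\le\tfrac12\mu_t^\circ+O(t^{-\kappa}\beta_t^{-1/2}).\tag{C.5}$$
Together with (C.4), this proves (b).

**(c)** Let $F_j=\{\max_{t\in\mathcal W_j}\sqrt{\beta_t}\mu_t^\circ>t_j^{-\kappa}\}$. By (4), (C.4) and (C.5), inequality (6) holds, with a smaller $\kappa$, throughout every late window for which $F_j$ fails. If $a=1$, then $\mu_t^\circ$ is bounded, so $F_j$ fails for all large $j$.

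Suppose $a<1$. By (B.1),
$$\mathbb E[\mu_t^\circ]\lesssim\sum_{t_0\le i<t}\sqrt{\beta_i}\,i^{-\kappa}e^{-(s_t-s_i)/\ell_t}\lesssim\beta_t^{-1/2}t^{-\kappa}\ell_t.$$
Here the terms with $i\ge t/2$ are handled by Lemma A.1, and the others sum to $O(te^{-c_0t^{1-a}/\ell_t})$. For $t\in\mathcal W_j$ we have $\mu_t^\circ\le C\mu_{t_{j+1}}^\circ$. After decreasing $\kappa$, Markov's inequality gives $P(F_j)\lesssim j^{-\kappa}$.

The event $F_j$ is independent of $Z$. By Lemma C.1(a) or (C.1),
$$P\Big(F_j\cap\Big\{\sup_{[j,j+1]}X^2>(2-\kappa)\log j\Big\}\Big)\lesssim j^{-\kappa}\cdot j^{-1+\kappa/2}(\log j)^{n/2}.$$
This is summable, which proves (c). The final claim of the lemma follows from (C.5) and the above bounds on $\mu_t^\circ$. ∎

### C.3 Proof of Theorem 4.2

Let $X(s)=\|Z(s)\|/\|\Xi^\star\|^{1/2}$ and $V_t=\|e_t\|/\sqrt{\beta_t\|\Xi^\star\|}$. The function $\psi$ is eventually decreasing. So when $u_t\to\infty$, the first series in (7) converges if and only if $\sum_j\psi(u_{t_j})$ does.

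**Case 1: Both series converge.** Then $u_t\to\infty$, since $\sum_t\beta_t=\infty$. Put $y_j=u_{t_j}$. The terms $\psi(y_j)$ are summable and eventually monotone, so $j\psi(y_j)\to0$. Hence $y_j^2\ge2\log j$ for large $j$.

We have $\psi(y-1/y)\le e\,\psi(y)$ for $y\ge2$. Lemma C.1(a) and Borel–Cantelli therefore give, for large $j$,
$$\sup_{[j,j+1]}X\le(y_j-1/y_j)\wedge2\sqrt{\log j}.$$

Let $t\in\mathcal W_j$ be large. Suppose first that (6) holds, so that $V_t\le X(s_t)+O(j^{-\kappa})$. Use the first bound above if $y_j\le3\sqrt{\log j}$, and the second otherwise. Either way, $V_t\le y_j\le u_t$.

If instead (5) holds, then (4) and Lemma 4.1(a) give
$$V_t\le\sqrt{(2-\kappa)\log s_t}+o(u_t)\le u_t.$$

**Case 2: The first series diverges.** Put $y_j=u_{t_{j+1}}\vee\sqrt{2\log j}$. We claim that $\sum_j\psi(y_j)=\infty$. This is clear if $y_j=u_{t_{j+1}}$ for all large $j$. Otherwise $j\psi(y_j)$ does not tend to zero, which forces divergence because the terms are eventually monotone.

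The indices with $y_j>2\sqrt{\log j}$ contribute a finite sum. Let $\mathcal J$ consist of the remaining large indices. Since $\psi(y+1/y)\ge e^{-2}\psi(y)$ for $y\ge1$, Lemma C.1(b) applies to the levels $y_j+1/y_j$. So for infinitely many $j\in\mathcal J$ there is $s\in[j,j+1)$ with $X(s)>y_j+1/y_j$.

For such an $s$, take $t$ with $s_t\le s<s_{t+1}$, and note that $t<t_{j+1}$. By (3), $X(s_t)>y_j+1/(2y_j)$ once $j$ is large. Then (5) fails, so (6) holds, and $V_t>y_j\ge u_t$.

**Case 3: The second series diverges.** Let $\mathcal G_t=\{z_t\in\mathcal N,\ \|K_t-K^\star\|\le r_0\}$. On this event, Lemma 3.5 and $\|M_t\|\le2$ imply, for every vector $y$,
$$P\Big(\|M_ty\|\ge\tfrac14\lambda_{\min}(A)\|y\|\ \Big|\ \mathcal F_{t-1},\xi_t\Big)\ge\tfrac18\lambda_{\min}(A).$$
Take $y=K_t^{-1}g_t$ and fix $C>0$. On $\mathcal G_t$, the event
$$\{N_t>Cu_{t+1}/\sqrt{\beta_{t+1}}\}\cap\{\|v_t\|\ge c_0\|g_t\|\}$$
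has conditional probability at least $c_0P(N>Cu_{t+1}/\sqrt{\beta_{t+1}})$ given $\mathcal F_{t-1}$. By the first observation in Appendix C.2, these bounds have an infinite sum. Lévy's conditional Borel–Cantelli lemma shows that the event occurs infinitely often on $\mathcal C$.

At such times,
$$Cu_{t+1}\sqrt{\beta_t}\le\beta_tN_t\le\beta_t\|g_t\|+\beta_t\Lambda_t\|e_t\|\le c_0^{-1}\|e_{t+1}-e_t\|+o(1)\|e_t\|.$$
So $\|e_i\|/(u_i\sqrt{\beta_i})\ge c_0C/3$ for $i=t$ or $i=t+1$. The constant $c_0$ does not depend on $C$, and $C$ is arbitrary, so the limit superior is infinite. This case did not use Assumption 3.2. ∎

### C.4 Proof of Corollary 4.3

For large $t$, take $u_t^2=2\log s_t+y\log\log s_t$ with $y\ge0$. The first series in (7) converges if and only if $\int^\infty s^{-1}(\log s)^{(k-y)/2}ds$ does, that is, if and only if $y>k+2$.

If $a=1$, the second series converges because $\mathbb E[N^2]<\infty$. If $a<1$, then $u_t/\sqrt{\beta_t}$ is of order $t^{a/2}\sqrt{\log t}$. For large $N$, the number of indices $t$ with $u_t/\sqrt{\beta_t}<N$ is then of order $N^{2/a}/(\log N)^{1/a}$. So the second series converges exactly when (8) holds. This proves (a) and (b).

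For (c), take $u_t=\epsilon(t+1)^{1/r-a/2}$ with any $\epsilon>0$. The first series converges, and the second converges if and only if $\mathbb E[N^r]<\infty$. ∎

### C.5 Proof of Theorem 4.5

All pathwise statements below hold almost surely on $\mathcal C$.

**Step 1: The estimates.** By Lemmas 3.5 and 3.7,
$$\|M_i-M_i^\star\|=O(i^{-\kappa}),\qquad\|v_iv_i^T-v_i^\star(v_i^\star)^T\|\lesssim i^{-\kappa}(N_i+\Lambda_i)^2.$$
By the strong law and summation by parts, the averages of these errors are $O(t^{-\kappa})$. The matrices $M_i^\star$ and $v_i^\star(v_i^\star)^T$ are i.i.d. with a finite moment of order above one. By the Marcinkiewicz–Zygmund strong law, their averages converge at a polynomial rate. The solution of the Lyapunov equation is locally Lipschitz in its coefficients, so
$$\|\hat\Xi_t-\Xi^\star\|+|\hat\vartheta_t-\vartheta|=O(t^{-\kappa}).$$

Write $u_{T,t}=u(s_t;s_T,\vartheta)$. For large $T$ and all $t\ge T$,
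$$2\log s_t-C\le u_{T,t}^2\le C\log s_t.\tag{C.6}$$
Divide the half-width of (9) by $\sqrt{\beta_tw^T\Xi^\star w}$. Uniformly in such $T$ and $t$, the result is
$$u_{T,t}+O(t^{-\kappa})+C_w\ell_t\sqrt{\beta_t}\mu_t,\qquad C_w=\|w\|/(w^T\Xi^\star w)^{1/2}.\tag{C.7}$$
Let $V_t=|w^Te_t|/\sqrt{\beta_tw^T\Xi^\star w}$. Let $\mathcal H_T$ be the event that $V_t$ is at most (C.7) for all $t\ge T$; this is the coverage event. Fix $\epsilon>0$.

**Step 2: For large $T$, $\mathcal A_T^{-\epsilon}$ implies $\mathcal H_T$.** On $\mathcal A_T^{-\epsilon}$, (4) and Lemma 4.1(b) give
$$V_t\le u_{T,t}-\epsilon/u_{T,t}+O(\sqrt{\beta_t}\mu_t+t^{-\kappa}).$$
This is at most (C.7), because $\ell_t\to\infty$ and $t^{-\kappa}=o(1/u_{T,t})$.

Now suppose that $a=1$ or (8) holds, and that the last term of (C.7) is deleted. At times when (6) holds,
$$V_t\le u_{T,t}-\epsilon/u_{T,t}+O(t^{-\kappa}).$$
At times when (5) holds, Lemma 4.1(a) with $u_t=\sqrt{\log s_t}$ gives
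$$V_t\le\big(\sqrt{2-\kappa}+o(1)\big)\sqrt{\log s_t}.$$
By (C.6), the interval covers in both cases.

**Step 3: For large $T$, $\mathcal H_T$ implies $\mathcal A_T^\epsilon$.** Suppose that $|Y(s)|>u_T^\epsilon(s)$ for some $s\ge s_T$. Take $t\ge T$ with $s_t\le s<s_{t+1}$. The boundary is increasing, so (3) gives
$$|Y(s_t)|>u_{T,t}+\epsilon/(2u_{T,t}).$$
By (C.6), inequality (5) fails, and hence (6) holds. Then $V_t\ge|Y(s_t)|-O(t^{-\kappa})$, while (C.7) equals $u_{T,t}+O(t^{-\kappa})$. The interval therefore misses at time $t$, with or without its last term.

**Step 4: Conclusion.** Steps 2 and 3 hold for all $T$ beyond an almost surely finite random threshold. Lemma C.2 therefore gives
$$(1-\alpha)^{e^{\epsilon}}\le\liminf_{T\to\infty}P(\mathcal H_T\mid\mathcal C)\le\limsup_{T\to\infty}P(\mathcal H_T\mid\mathcal C)\le(1-\alpha)^{e^{-\epsilon}}.$$
Letting $\epsilon\downarrow0$ completes the proof. ∎
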